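\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[paper=letterpaper, margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{On Hypocrisy, Mistakes, and the Selection of Cooperation\\ in Arbitrarily Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\bf\boldmath
Korman and Vacus showed that hypocrites, who exert social pressure while hardly contributing, can lead error-free players to cooperation if the pressure of one neighbor makes hypocrisy pay. We determine which behavior prevails in the steady state of their model when players err at a fixed small rate $\eta$. On $\Delta$-regular networks with $\Delta$ even, the parameters split, apart from boundary cases, into a cooperative, a hypocritical and a defecting phase. The phases are the same on all these networks, and each player follows its phase with probability $1-O(\eta)$, with a constant depending only on $\Delta$. Hypocrisy now needs to pay only under the pressure of half of the neighbors. The cooperative phase persists, with a weaker error bound, on all networks of minimal degree $\Delta$. These results come from a selection theorem for arbitrary games on networks of bounded degree. Suppose that any two situations that tempt a player to leave a convention have $m\geq 2$ deviating neighbors in common. Then, under synchronous revisions and mistakes of order $\eta$ in both directions, the long-run probability of temptation is $O(\eta^{m-1})$, regardless of the size and shape of the network. The exponent is optimal. To our knowledge, on general networks such selection was known only when the noise vanishes while the network stays fixed. Our results concern the long run, and not the speed at which it is reached.
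}
\end{abstract}

\section*{Introduction}

Many environmental problems take the form that Hardin called the tragedy of the commons~\cite{hardin}: everybody gains from general restraint, but nobody gains from their own. In a very large group, one remaining incentive to contribute is the disapproval of acquaintances. When this pressure is mild, it supports two stable states. A society of contributors keeps its members in line, and a society of defectors has nobody to do so.

Korman and Vacus~\cite{kv} found a route from the second state to the first. They added to a network public goods game a {\em hypocritical} behavior, which is cheap and exerts the same pressure as cooperation. Hypocrisy spreads first, and the pressure it builds then makes cooperation worthwhile. Their theorem assumes that players never err, and that a single disapproving neighbor is enough to make a defector change its behavior. They also simulated players who occasionally act at random. On random regular networks they observed cooperation outside the range of their theorem, but they did not analyze this variant.

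Random mistakes are the classical means of selecting between stable conventions. Kandori, Mailath and Rob~\cite{kmr} and Young~\cite{young} showed that rare mistakes select the risk-dominant convention, and Ellison~\cite{ellison93,ellison00} studied this selection under local interaction. P\k{e}ski~\cite{peski} extended it to general networks and games, through the notion of generalized risk dominance, and Newton~\cite{newton} extended it to heterogeneous revision rules. These general results fix the network and then send the mistake rate to zero. They therefore describe a population in which, in almost every round, nobody errs.

In a large population, every round contains many mistakes. Mi\k{e}kisz~\cite{miekisz} has stressed that stability in this regime is a different notion. It is understood in special settings. Sandholm~\cite{sandholm} treated well-mixed populations, and logit choice in potential games leads to an explicit Gibbs distribution~\cite{blume}. On lattices one has Toom's stability theorem and its refinements~\cite{toom,sst}, and on trees and other infinite graphs with strong expansion one has the results of~\cite{bg,degaspari}. All of these arguments use either a formula for the steady state or the geometry of the network. Neither is available for best responses with mistakes on an arbitrary network.

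To see the difficulty, imagine a city in which, every week, one household in a thousand decides at random whether to sort its waste. Pockets of defection keep appearing. Some of them sustain themselves, and they may merge and take over the city. The reverse can happen too. The long run depends on which of two rare and complicated transitions is the rarer one, and it is not clear that the answer for a village is also the answer for the city. We are led to the following question.
\begin{center}
{\em When mistakes occur at a fixed rate,\\ which levels of social pressure select cooperation\\ regardless of the size and the shape of the network?}
\end{center}

\section*{Results}

We first answer the question for the noisy model of~\cite{kv}. The deciding quantity is the number of disapproving neighbors needed to deter a defector, compared with half of the degree. We then state the general theorem behind this answer. It applies to any game on a network, and it makes the selection of risk-dominant conventions uniform over all networks of bounded degree.

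\subsection*{The main model with mistakes}

Players occupy the vertices of a finite undirected network. A player with $k$ non-defector neighbors pays
\[
\begin{cases}
1 & \mbox{as a cooperator,}\\
\rho_d\, k & \mbox{as a defector,}\\
E_h+\rho_h\, k & \mbox{as a hypocrite,}
\end{cases}
\]
where $0<E_h<1$ and $0<\rho_h<\rho_d$. All players revise simultaneously in every round. With probability $1-\eta$ a player picks a cheapest behavior against the current configuration, and with probability $\eta$ it picks one of the three behaviors uniformly at random. From any initial configuration, the distribution of the system converges to a unique {\em steady state} (see Methods). Let
\[
\theta=\min\left\{\frac{1}{\rho_d},\ \frac{E_h}{\rho_d-\rho_h}\right\}.
\]
Defection is a cheapest behavior exactly when $k\leq\theta$, and it is the only one when $k<\theta$.

\begin{theorem}\label{thm:phase}
For every $\Delta\geq 2$ there is a constant $C$, depending only on $\Delta$, with the following property. Consider any player of any $\Delta$-regular network, in the steady state for any $0<\eta<1$.
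\begin{itemize}
\item If $\theta<\floor{\Delta/2}$ and $E_h+\Delta\rho_h>1$, it is a cooperator with probability at least $1-C\eta$.
\item If $\theta<\floor{\Delta/2}$ and $E_h+\Delta\rho_h<1$, it is a hypocrite with probability at least $1-C\eta$.
\item If $\theta>\ceil{\Delta/2}$, it is a defector with probability at least $1-C\eta$.
\end{itemize}
\end{theorem}

For even $\Delta$, only boundary cases are left out. For odd $\Delta$, the gap between the two conditions on $\theta$ cannot be closed: inside it, there is a network on which no behavior is selected (SI, Lemma~\ref{lem:tight}).

To see what hypocrisy contributes, take $\Delta$ even and a mild pressure, $1/\Delta<\rho_d<2/\Delta$. If hypocrisy is unavailable, defection is selected on every $\Delta$-regular network (SI, Section~\ref{sec:phase}). If it is available, then, apart from boundary cases, cooperation is selected exactly when
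\begin{equation}\label{eq:window}
(1-E_h)/\Delta<\rho_h<\rho_d-2E_h/\Delta .
\end{equation}
The range obtained in~\cite{kv} has the same lower end, and its upper end is $\rho_d-E_h$. It is non-empty only if $E_h<(\Delta\rho_d-1)/(\Delta-1)$, so in a well-connected network hypocrisy has to be almost free. The range in Eq.~\eqref{eq:window} is non-empty whenever $E_h<\Delta\rho_d-1$. In the long run, then, hypocrisy may be $\Delta-1$ times as expensive.

The proof is given in the SI. Its idea is to compare two possible histories, and never to follow the transitions themselves. When $\theta<\floor{\Delta/2}$, two configurations that both make defection attractive to a player share at least two defectors among its neighbors. Tracing this back in time, two histories that both end in such a configuration must share a cause, namely, a tight group of simultaneous mistakes. A group of harmful mistakes in one history can be cancelled by a group of helpful mistakes in the other. The helpful group can be smaller by one player, which makes it more likely by a factor of order $1/\eta$. We arrange the randomness so that the two groups are the two sides of a heavily biased coin. Any two bad histories then show the unlikely side of a common coin. By an inequality of Erd\H{o}s--Ko--Rado type, bad histories are at most about as likely as the unlikely side of a {\em single} coin. The number of coins, and with it the size of the network and the length of the history, plays no role.

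The cooperative phase does not require regularity, or any upper bound on the degrees.

\begin{theorem}\label{thm:hubs}
Consider any player of any network with minimal degree $\Delta$, in the steady state for any $0<\eta<1$. Assume that $\theta<\floor{\Delta/2}$, and let $r=\floor{\theta}+1$. The probability that defection is a cheapest behavior for this player is at most
\[
\min\left\{2^{-(\Delta-2r+2)},\ 10\,r^{3/2}\eta^{1/(2r)}\right\}.
\]
If also $E_h+\Delta\rho_h>1$, then it is a cooperator with probability at least $1-C\eta^{1/\Delta}$, where $C$ depends only on $\Delta$.
\end{theorem}

The first term of the minimum is useful at every noise level. It reflects a second benefit of hypocrisy: two of the three behaviors exert pressure, so a random choice is twice as likely to exert pressure as not.

\subsection*{A Generalized Model: Conventions in Arbitrary Games}

Consider a finite set of players, in which each player $u$ observes a set $N(u)$ of players. Observation need not be mutual. A convention prescribes an action for each player, and the players who do something else are {\em deviators}. Each player $u$ has a family $\F_u$ of subsets of $N(u)$, closed under taking supersets in $N(u)$. We say that $u$ is {\em tempted} when the deviators that it observes form a set in $\F_u$. In a game, $\F_u$ is generated by the sets of deviators against which $u$ may have a best response other than the prescribed one.

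Player $u$ has {\em margin} $m_u$ if any two sets in $\F_u$, distinct or not, have at least $m_u$ common elements. A margin of 2 is, in essence, the strict form of P\k{e}ski's ordinal generalized risk dominance~\cite{peski}. Majority rule on an odd number of neighbors has margin 1 and treats two conventions alike, so a margin of 1 cannot suffice for selection.

Let $p,q>0$ with $p+q\leq1$. In a {\em $(p,q)$-process}, the players who revise in a round act independently given the past. An untempted player deviates with probability at most $p$, and a tempted player deviates with probability at most $1-q$. Within these limits, the probabilities may depend on the entire history. A fixed {\em schedule} specifies who revises in each round (see Methods).

\begin{theorem}\label{thm:general}
Consider a $(p,q)$-process that starts without deviators, in which every player $u$ has margin $m_u\geq m\geq2$. Let $\mu$ be the probability that a given player is tempted at a given round.
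\begin{itemize}
\item[(i)] Suppose that all players revise in every round, that each player observes at most $D$ players and is observed by at most $D$ players, and that $p\leq\Lambda q$ for some $\Lambda\geq1$. Then, for a constant $C$ depending only on $D$ and $\Lambda$,
\[
\mu\leq (Cp)^{m-1}.
\]
\item[(ii)] If $p\leq q$, then for every schedule
\[
\mu\leq 2\max_v\sqrt{\pi_v},\qquad\mbox{where}\quad
\pi_v=\sum_{u:\,v\in N(u)}\binom{|N(u)|-1}{\floor{m_u/2}}\,p^{\floor{m_u/2}}.
\]
In particular, $\mu\leq 2D\sqrt p$ under the degree bound of (i).
\item[(iii)] If $p<q$, then $\mu\leq(p/q)^m$, for every schedule and all degrees.
\end{itemize}
From an arbitrary initial configuration, the same bounds hold for the upper limit of $\mu$ as time tends to infinity.
\end{theorem}

In item (i), mistakes may favor deviation by any constant factor. Its exponent is optimal for every $m$ (SI, Lemma~\ref{lem:tight}). Item (ii) has a weaker exponent, but its constants are small and it allows asynchronous revisions. It gives a fixed-noise version of the selection theorem of~\cite{kmr} on networks.

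\begin{corollary}\label{cor:kmr}
Consider a game with two actions on an undirected network. Suppose that the first action is the unique best response whenever more than a fraction $(1-\delta)/2$ of the neighbors use it, where $0<\delta<1$. Suppose that all degrees lie between $d$ and $D$, where $d>1/\delta$. Each revising player picks a best response and then switches to the other action with probability $p$, where $0<p\leq\delta/9$. Then, for every schedule and initial configuration, the probability that a given player uses the second action has upper limit at most
\[
p+2\sqrt D\,(9p/\delta)^{\delta d/6}.
\]
\end{corollary}

As $p\to0$, this bound tends to zero uniformly over all regular networks of all degrees above $1/\delta$.

Theorem~\ref{thm:general} also applies to the {\em two-order model} of~\cite{kv}, in which punishing is costly. There, a player decides separately whether to contribute, at cost $\alpha_1>0$, and whether to punish, at cost $\alpha_2>0$. Each punishing neighbor charges it $\beta_1>0$ if it does not contribute, and $\beta_2>0$ if it does not punish. We let a mistake be a uniform choice among the four behaviors.

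\begin{corollary}\label{cor:two}
Consider any player of a $\Delta$-regular network, $\Delta\geq2$, in the steady state of the two-order model with mistake rate $\eta$. The following holds for a constant $C$ depending only on $\Delta$.
\begin{itemize}
\item If $\alpha_2<\floor{\Delta/2}\beta_2$ and $\alpha_1<\Delta\beta_1$, it contributes and punishes with probability at least $1-C\eta$.
\item If $\alpha_2>\ceil{\Delta/2}\beta_2$, it does neither with probability at least $1-C\eta$.
\end{itemize}
\end{corollary}

For comparison, the condition on the cost of punishing in~\cite{kv} is $\alpha_2<\beta_2$.

\section*{Discussion}

With a small fixed rate of mistakes, the behavior that prevails on a regular network of even degree is decided by the costs and the degree, and by no other feature of the network. The conclusion of~\cite{kv}, that hypocrites should face an intermediate level of pressure, survives in this setting. Under mild pressure it becomes a necessary condition as well, and it covers far more expensive forms of hypocrisy. More generally, on networks of bounded degree, a convention with margin 2 is selected at a mistake rate that does not have to shrink as the population grows.

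There are three limitations. First, unlike the theorem of~\cite{kv}, our results do not promise a fast transition: the only bound on the convergence time that our proofs give is exponential in the number of players. Second, the constants in Theorem~\ref{thm:phase}, Theorem~\ref{thm:general}(i) and Corollary~\ref{cor:two} are large, so these statements are informative only at mistake rates far below those simulated in~\cite{kv}. Third, Theorem~\ref{thm:hubs} handles players of high degree by using the fact that $\theta$ does not grow with the degree. We do not know whether a bound like that of Corollary~\ref{cor:kmr} holds with no dependence on the maximal degree.

\section*{Methods}

Networks are finite, and they need not be connected. A network has {\em minimal degree} $\Delta$ if every player has at least $\Delta$ neighbors. Ties between cheapest behaviors are broken uniformly at random, and all random choices are independent. In the main model and in the two-order model, any configuration can follow any other. Each is therefore a Markov chain that converges to a unique stationary distribution, which we call the steady state.

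A {\em schedule} is a sequence of sets of players, fixed in advance, in which every player appears infinitely often. In round $t\geq1$, the players of the $t$-th set respond to the configuration of round $t-1$, and the others keep their actions. Random schedules that are independent of the players' choices are covered by conditioning.

The proofs use several earlier ideas. The comparison of two complementary profiles is due to P\k{e}ski~\cite{peski}. Mossel, Neeman and Tamuz~\cite{mnt} studied noiseless majority dynamics by treating the outcome as a monotone Boolean function. The bound on intersecting families comes from Frankl's random walk method~\cite{frankl}, and the comparison in Lemma~\ref{lem:dominate} is in the manner of Holley~\cite{holley}. The proof of Lemma~\ref{lem:martingale} is a martingale counterpart of the spectral approach to intersecting families~\cite{friedgut}. No simulations are used.

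\clearpage
\appendix
\centerline{\Huge Supplementary Information}

\section{Preliminaries}

\subsection{Definitions}

Let $V$ be the set of players. For $X\subseteq V$, let $\Phi(X)$ be the set of players who are tempted when $X$ is the set of deviators. The map $\Phi$ is monotone and $\Phi(\emptyset)=\emptyset$. By the definition of the margin,
\begin{equation}\label{eq:disjoint}
|X\cap X'\cap N(u)|<m_u\ \mbox{ for all } u\quad\Longrightarrow\quad\Phi(X)\cap\Phi(X')=\emptyset .
\end{equation}

A {\em revision} is a pair $(v,t)$ such that $v$ revises in round $t$. Give each revision an independent uniform variable $\omega_{v,t}\in[0,1]$. In the {\em extremal process} $(X_t)$, a player $v$ who revises in round $t$ belongs to $X_t$ if and only if
\[
\omega_{v,t}<p,\qquad\mbox{or}\qquad \omega_{v,t}<1-q\ \mbox{ and }\ v\in\Phi(X_{t-1}).
\]
Unless stated otherwise, it starts from $X_0=\emptyset$.

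\begin{lemma}\label{lem:reduce}
Suppose that the extremal process satisfies $\Pr(u\in\Phi(X_t))\leq\mu_0$ for all $t$. Then, in any $(p,q)$-process with the same schedule, the probability that $u$ is tempted has upper limit at most $\mu_0$. If that process starts without deviators, the bound holds in every round.
\end{lemma}
\begin{proof}
Realize the given process by letting $v$ deviate in round $t$ when $\omega_{v,t}$ is below its conditional probability of doing so. Since $\Phi$ is monotone and $p\leq1-q$, induction shows that its deviators are contained in those of the extremal process with the same initial set. This proves the second statement.

For the first, divide time into consecutive intervals, in each of which every player revises. Independently for each interval, with probability $q^{|V|}$, the last revision of every player in the interval has $\omega_{v,t}\geq1-q$. At the end of such an interval the extremal process is empty, whatever its initial set. Hence extremal processes with different initial sets agree at round $t$ with probability tending to 1.
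\end{proof}

\subsection{A result in extremal set theory}

A family of sets is {\em $m$-intersecting} if any two of its members, distinct or not, share at least $m$ elements. The next bound is known~\cite{frankl}, and we recall its short proof.

\begin{lemma}\label{lem:frankl}
Let $\mathcal A$ be an $m$-intersecting family of subsets of $\{1,\ldots,n\}$, with $m\geq1$. Let $A$ contain each element independently with probability $x<1/2$. Then $\Pr(A\in\mathcal A)\leq(x/(1-x))^m$.
\end{lemma}
\begin{proof}
The standard shifting operation preserves the $m$-intersection property and the number of sets of each size~\cite{frankl}. We may therefore assume that if $\{a_1<\dots<a_k\}\in\mathcal A$, and $1\leq b_1<\dots<b_k$ satisfy $b_j\leq a_j$ for all $j$, then $\{b_1,\ldots,b_k\}\in\mathcal A$.

Associate with a set the walk from $0$ whose $i$-th step is $+1$ if $i$ is in the set, and $-1$ otherwise. Suppose that the walk of some $\{a_1<\dots<a_k\}\in\mathcal A$ never reaches $m$. Then $a_j\geq\max\{j,2j-m+1\}$ for all $j$. Hence $\mathcal A$ contains the set of the first $k$ terms of each of the two sequences
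\[
1,\ldots,m-1,\ m+1,\ m+3,\ldots\qquad\mbox{and}\qquad 1,\ldots,m-1,\ m,\ m+2,\ldots
\]
These sets share at most $m-1$ elements, a contradiction. So $A\in\mathcal A$ implies that the walk of $A$ reaches $m$, which has probability at most $(x/(1-x))^m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

By Lemma~\ref{lem:reduce}, it is enough to treat the extremal process. Throughout this section we fix a player $u_0$ and a round $t_0$, and we set $\mu=\Pr(u_0\in\Phi(X_{t_0}))$. Only the finitely many revisions up to round $t_0$ matter.

\subsection{Item (i): the optimal exponent}

A $(p,q)$-process remains one when $q$ is decreased, so we may assume that $q=p/\Lambda$. Set
\[
L=D^2,\qquad Q=4(8\Lambda L^2)^L,\qquad C=4LQ .
\]
If $Cp\geq1$ there is nothing to prove. Assume that $Cp<1$, so that $Qp<1/4$ and $p+q<1/2$. Set
\[
K=(Cp)^{-(m-1)}>1,\qquad a=4p,\qquad b=q/2 .
\]
The extremal process has the same law as the process
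\begin{equation}\label{eq:AB}
X_t=\bigl(\Phi(X_{t-1})\cup A_t\bigr)\setminus B_t,
\end{equation}
where each player lies in $A_t$ with probability $p/(1-q)$ and in $B_t$ with probability $q$, all independently. We will replace $(A_t,B_t)$ by a more harmful noise, to which Lemma~\ref{lem:frankl} applies.

Let $H$ be the graph on $V$ in which two distinct players are adjacent if some $N(u)$ contains both. Every closed neighborhood in $H$ has at most $L$ vertices. Connectivity below refers to $H$. Two sets are {\em separated} if they are disjoint and no edge of $H$ joins them. A set is {\em sparse} if it meets every $N(u)$ in at most $m-1$ players. A {\em cluster} is a connected set that is not sparse.

For each cluster $T$, fix a sparse subset of maximum size, and let $\core(T)$ consist of the remaining elements of $T$. Any $m-1$ players form a sparse set. Since $m\geq2$, so does any independent set of $H$. Therefore,
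\begin{equation}\label{eq:core}
|T\setminus\core(T)|\geq\max\{m-1,\ |T|/L\}.
\end{equation}
Define the weight of a cluster by $w(T)=Ka^{|T|}b^{-|\core(T)|}$.

\begin{claim}\label{claim:weights}
For every $v\in V$, the clusters that contain $v$ have total weight at most $1/(2L)$.
\end{claim}
\begin{proof}
Consider the clusters $T\ni v$ with $|T\setminus\core(T)|=j$. By Eq.~\eqref{eq:core}, $j\geq m-1$ and $|T|\leq Lj$. Since $a/b=8\Lambda$,
\[
w(T)=Ka^j(a/b)^{|\core(T)|}\leq Ka^j(8\Lambda)^{Lj}.
\]
Each such cluster is the set of vertices visited by a walk of $2Lj$ steps from $v$, where a step may stay in place. There are thus at most $L^{2Lj}$ of them. The total weight is at most
\[
K\sum_{j\geq m-1}(Qp)^j\leq2K(Qp)^{m-1}=2(4L)^{-(m-1)}\leq\frac1{2L}.\qedhere
\]
\end{proof}

We now define the new noise. Sample a pair $(S,\cP)$ with probability proportional to $a^{|S|}K^{|\cP|}$, where $S\subseteq V$ and $\cP$ is any collection of non-sparse connected components of $S$. Independently, let $B^0$ contain each player independently with probability $b$. Put
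\[
\hat A=S\setminus\bigcup_{T\in\cP}T,\qquad \hat B=B^0\cup\bigcup_{T\in\cP}\core(T).
\]

\begin{lemma}\label{lem:dominate}
The pair $(\hat A,\hat B)$ can be coupled with $(A_t,B_t)$ so that $A_t\subseteq\hat A$ and $\hat B\subseteq B_t$.
\end{lemma}
\begin{proof}
Specifying $(S,\cP)$ is the same as specifying a collection $\cP$ of pairwise separated clusters and a set $\hat A$ separated from all of them. Given these, $\hat B$ can equal a set $B$ only if $B$ contains all their cores, and it then does so with probability
\[
b^{|B|-\sum_{T\in\cP}|\core(T)|}\,(1-b)^{|V|-|B|}.
\]
Consequently, $\Pr(\hat A=A,\hat B=B)$ is proportional to
\[
a^{|A|}\left(\frac b{1-b}\right)^{|B|}Z(A,B),\qquad\mbox{where}\quad Z(A,B)=\sum_{\cP}\prod_{T\in\cP}w(T).
\]
The sum runs over collections of pairwise separated clusters that are separated from $A$ and have their cores in $B$. It includes the empty collection, so $Z(A,B)\geq1$.

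Let $v\notin A$. Take a collection counted in $Z(A,B)$ and delete the clusters that meet the closed neighborhood of $v$. The result is counted in $Z(A\cup\{v\},B)$. By Claim~\ref{claim:weights}, the product of $1+w(T)$ over all clusters meeting this neighborhood is at most $e^{1/2}<2$. Hence
\[
Z(A,B)\leq2Z(A\cup\{v\},B).
\]
In the same way, for $v\notin B$, deleting the clusters that contain $v$ gives $Z(A,B\cup\{v\})\leq2Z(A,B)$.

The pair $(\hat A,\hat B)$ is described by $2|V|$ indicator variables. Given all the other indicators, the odds of $v\in\hat A$ are at least $a/2\geq p/(1-p-q)$, which are the odds of $v\in A_t$. Likewise, the conditional odds of $v\in\hat B$ are at most $2b/(1-b)\leq q/(1-q)$, which are the odds of $v\in B_t$. By averaging, the corresponding bounds on probabilities hold given any subset of the other indicators. Sampling the indicators one by one, with a common uniform variable for both pairs at each step, gives the coupling.
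\end{proof}

Take an independent copy $(S_t,\cP_t,B^0_t)$ of this construction for every round, and let
\[
\hat X_0=\emptyset,\qquad \hat X_t=\bigl(\Phi(\hat X_{t-1})\cup\hat A_t\bigr)\setminus\hat B_t .
\]
By Eq.~\eqref{eq:AB}, Lemma~\ref{lem:dominate} and monotonicity, $\mu\leq\Pr(u_0\in\Phi(\hat X_{t_0}))$.

Condition on all the sets $S_t$ and $B_t^0$. Let $I$ be the set of pairs $(t,T)$ such that $t\leq t_0$ and $T$ is a non-sparse component of $S_t$. The trajectory is now determined by
\[
J=\{(t,T)\in I:\ T\notin\cP_t\},
\]
and $J$ contains each element of $I$ independently with probability $1/(K+1)$.

\begin{claim}\label{claim:intersect}
The sets $J\subseteq I$ for which $u_0\in\Phi(\hat X_{t_0})$ form a $1$-intersecting family.
\end{claim}
\begin{proof}
Let $J$ and $J'$ be disjoint, and use primes for the objects determined by $J'$. We show by induction that $\Phi(\hat X_t)\cap\Phi(\hat X'_t)=\emptyset$ for all $t\leq t_0$. This is true for $t=0$.

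Assume it for $t-1$, and let $v\in\hat X_t\cap\hat X'_t$. Player $v$ was untempted in at least one of the two trajectories, so $v\in\hat A_t\cup\hat A'_t\subseteq S_t$. Also, $v\notin\hat B_t\cup\hat B'_t$. Since $J\cap J'=\emptyset$, every non-sparse component of $S_t$ belongs to $\cP_t$ or to $\cP'_t$, so its core lies in $\hat B_t\cup\hat B'_t$. It follows that $\hat X_t\cap\hat X'_t$ is a subset of $S_t$ that meets every component of $S_t$ in a sparse set.

Each $N(u)$ is a clique of $H$, and so it meets at most one component of $S_t$. Thus $\hat X_t\cap\hat X'_t$ is sparse, and Eq.~\eqref{eq:disjoint} completes the induction.
\end{proof}

By Claim~\ref{claim:intersect} and Lemma~\ref{lem:frankl} with $x=1/(K+1)$, the conditional probability that $u_0\in\Phi(\hat X_{t_0})$ is at most $1/K=(Cp)^{m-1}$. This proves item (i). \qed

\subsection{Item (ii): arbitrary schedules}

We prove a stronger statement, which is needed for Theorem~\ref{thm:hubs}. Item (ii) follows by taking all $q_v$ equal to $q$. Taking all $m_u$ equal to 2 gives $\pi_v\leq D^2p$ under the degree bound.

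\begin{lemma}\label{lem:martingale}
Consider the extremal process in which each player $v$ uses its own value $q_v\in[p,1-p]$ in place of $q$. If $m_u\geq2$ for all $u$, then for every schedule
\[
\mu\leq\lambda:=2\max_v\sqrt{\frac p{q_v}\,\min\{1,\pi_v\}} .
\]
\end{lemma}
\begin{proof}
Number the revisions $i=1,2,\ldots$ round by round, in any fixed order within a round. Write $\omega=(\omega_i)$, and let $f(\omega)$ be the indicator of $u_0\in\Phi(X_{t_0})$. We construct a second sequence $\omega'$ with the same law, such that $f(\omega)$ and $f(\omega')$ are never both 1 and yet are only weakly correlated.

\medskip\noindent{\em The coupling.}
Let $(\zeta_i)$ be independent uniform variables, independent of $\omega$. Each revision is declared either {\em free} or {\em tied}. At a free revision $\omega'_i=\zeta_i$, and at a tied revision $\omega'_i=1-\omega_i$. A free revision receives a mark of the first kind if $\omega_i<p$, and a mark of the second kind if $\omega'_i<p$. Tied revisions receive no marks. At any moment, a player carries the marks of its latest revision, if it has had one.

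A revision of $v$ is declared tied if, just before it, some set $N(u)\ni v$ contains at least $m_u-1$ marked players other than $v$. By induction, every $N(u)$ contains at most $m_u-1$ marked players at all times.

Let $\mathcal G_i$ be the history of the pairs $(\omega_j,\omega'_j)$ for $j\leq i$. Given $\mathcal G_{i-1}$, both $\omega_i$ and $\omega'_i$ are uniform, so $\omega'$ has the same law as $\omega$. The conditional law of $(\omega_i,\omega'_i)$ is symmetric, and the rule for tying treats the two kinds of marks alike. Hence $(\omega,\omega')$ has the same law as $(\omega',\omega)$.

Use primes for the process driven by $\omega'$. If $i$ is a revision of $v$, let $P_i=1-q_v$ when $v$ is tempted at the start of that round, and $P_i=p$ otherwise. The outcome of the revision is $x_i=\mathbf 1[\omega_i<P_i]$.

\begin{claim}\label{claim:marks}
At the end of every round $t$, all players in $X_t\cap X'_t$ are marked, and $\Phi(X_t)\cap\Phi(X'_t)=\emptyset$.
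\end{claim}
\noindent{\em Proof of Claim~\ref{claim:marks}.}
By Eq.~\eqref{eq:disjoint}, the first statement implies the second. Both hold for $t=0$. Assume them for $t-1$, and let $i$ be a revision in round $t$. At least one of $P_i$ and $P'_i$ equals $p$, so $P_i+P'_i\leq1$. If $i$ is tied, this gives $x_ix'_i=0$. If $i$ is free and $x_i=x'_i=1$, then $\omega_i<p$ or $\omega'_i<p$, so $i$ is marked. Players who do not revise keep their states and their marks. \qed

\medskip
In particular, $f(\omega)f(\omega')=0$.

\medskip\noindent{\em The correlation.}
Let $d_i=\E[f\mid\omega_1,\ldots,\omega_i]-\E[f\mid\omega_1,\ldots,\omega_{i-1}]$, and let $d'_i$ be the same function of $\omega'$. The variable $\omega_i$ affects the process only through $x_i$. Hence $d_i=c_i(x_i-P_i)$, where $c_i$ and $P_i$ are functions of $\omega_1,\ldots,\omega_{i-1}$. Put $\sigma_i=|c_i|\sqrt{P_i(1-P_i)}$, so that
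\[
\sum_i\E[\sigma_i^2]=\mathrm{Var}(f)=\mu(1-\mu).
\]
Both $(d_i)$ and $(d'_i)$ are martingale differences with respect to $(\mathcal G_i)$. Therefore,
\begin{equation}\label{eq:cov}
0=\E[f(\omega)f(\omega')]=\mu^2+\sum_i\E[d_id'_i].
\end{equation}

Fix a revision $i$ of a player $v$. If it is free, then $\E[d_id'_i\mid\mathcal G_{i-1}]=0$. If it is tied, then $x_i$ and $x'_i$ have conditional covariance $-P_iP'_i$. One of $P_i,P'_i$ equals $p$ and the other is at most $1-q_v\leq1-p$, so
\begin{equation}\label{eq:tied}
\E[d_id'_i\mid\mathcal G_{i-1}]\geq-\sigma_i\sigma'_i\sqrt{\frac{P_iP'_i}{(1-P_i)(1-P'_i)}}\geq-\sigma_i\sigma'_i\sqrt{\frac p{q_v}} .
\end{equation}

Let $M_i$ be the event that, just before revision $i$, some $N(u)\ni v$ contains $\floor{m_u/2}$ players other than $v$ with marks of the first kind. Define $M'_i$ in the same way for the second kind. If $i$ is tied, then $M_i$ or $M'_i$ occurs.

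A mark of the second kind at revision $j$ requires $\zeta_j<p$, and the schedule determines the latest revision of each player. A union bound thus gives $\Pr(M'_i\mid\omega)\leq\min\{1,\pi_v\}$. Since $\sigma_i$ is a function of $\omega$, the Cauchy--Schwarz inequality yields
\[
\E\bigl[\sigma_i\sigma'_i\mathbf 1_{M'_i}\bigr]\leq\sqrt{\E\bigl[\sigma_i^2\mathbf 1_{M'_i}\bigr]\,\E\bigl[(\sigma'_i)^2\bigr]}\leq\sqrt{\min\{1,\pi_v\}}\ \E[\sigma_i^2].
\]
By symmetry, the same bound holds for $M_i$. Together with Eq.~\eqref{eq:tied}, this shows that $\E[d_id'_i]\geq-\lambda\,\E[\sigma_i^2]$. Eq.~\eqref{eq:cov} now gives $\mu^2\leq\lambda\mu(1-\mu)$, which proves Lemma~\ref{lem:martingale}.
\end{proof}

\subsection{Item (iii): arbitrary noise levels}

Condition on the set $R$ of revisions with $\omega_{v,t}<p$ or $\omega_{v,t}\geq1-q$. Let $A\subseteq R$ consist of those with $\omega_{v,t}<p$. The set $A$ determines the trajectory, and it contains each element of $R$ independently with probability $x=p/(p+q)<1/2$.

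Let $A,A'\subseteq R$ satisfy $|A\cap A'|<m$. We claim that a player deviates in both trajectories only if its latest revision lies in $A\cap A'$. This is true at round 0. If it is true at round $t-1$, then $|X_{t-1}\cap X'_{t-1}|<m$, so by Eq.~\eqref{eq:disjoint} no player is tempted in both trajectories. A revision of round $t$ outside $R$ then cannot produce a common deviator, and one inside $R$ does so only if it lies in $A\cap A'$. The claim follows, and in particular $u_0$ is not tempted in both trajectories at round $t_0$.

The sets $A$ for which $u_0\in\Phi(X_{t_0})$ therefore form an $m$-intersecting family. Lemma~\ref{lem:frankl} gives $\mu\leq(p/q)^m$. This completes the proof of Theorem~\ref{thm:general}. \qed

\section{Proof of Theorem~\ref{thm:phase}}\label{sec:phase}

In this section, the constants in the asymptotic notation depend only on $\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
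Suppose that $\theta<\floor{\Delta/2}$. Let the deviators be the defectors, and call a player tempted if it has at most $\floor\theta$ non-defector neighbors. Every player has margin $\Delta-2\floor\theta\geq2$, and the model is an $(\eta/3,2\eta/3)$-process. By Theorem~\ref{thm:general}(i), in the steady state each player is tempted with probability $O(\eta)$. It is therefore a defector with probability $O(\eta)$.

With probability $1-O(\eta)$, all $\Delta$ neighbors of a given player are thus non-defectors. Since $\Delta>\theta$, its unique cheapest behavior is then cooperation if $E_h+\Delta\rho_h>1$, and hypocrisy if $E_h+\Delta\rho_h<1$. It adopts this behavior in the next round with probability at least $1-\eta$. By stationarity, the first two items follow.

Suppose now that $\theta>\ceil{\Delta/2}$. Let the deviators be the non-defectors, and call a player tempted if it has at least $\ceil{\Delta/2}+1$ non-defector neighbors. For an untempted player, defection is the unique cheapest behavior. Every player has margin 2, and the model is a $(2\eta/3,\eta/3)$-process. Theorem~\ref{thm:general}(i) with $\Lambda=2$ shows that each player is a non-defector with probability $O(\eta)$.
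\end{proof}

If hypocrisy is unavailable, and mistakes are uniform over the two remaining behaviors, the last paragraph applies with $\theta=1/\rho_d$ and $p=q=\eta/2$. Defection is then selected whenever $\Delta$ is even and $\rho_d<2/\Delta$.

The next lemma shows that the exponent in Theorem~\ref{thm:general}(i) is optimal, and that the gap for odd $\Delta$ in Theorem~\ref{thm:phase} is necessary.

\begin{lemma}\label{lem:tight}
Consider the main model on the complete bipartite network $K_{\Delta,\Delta}$, with a non-integer $\theta$. Let $m=\Delta-2\floor\theta$, and let $\mu$ be the steady-state probability that defection is cheapest for a given player. As $\eta\to0$, we have $\mu=\Theta(\eta^{m-1})$ if $m\geq2$, and $\mu\to1/(1+2^{(\Delta+1)/2})$ if $m=1$.
\end{lemma}
\begin{proof}
Let $r=\floor\theta+1$, and call a player tempted if defection is cheapest for it. The players of one side are either all tempted or all untempted. If they are untempted, then one round later the other side is tempted with probability
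\[
y=\Pr\bigl(\Bin(\Delta,\eta/3)\geq\Delta-r+1\bigr).
\]
If they are tempted, then one round later the other side is untempted with probability
\[
z=\Pr\bigl(\Bin(\Delta,2\eta/3)\geq r\bigr).
\]
By symmetry, $\mu=(1-\mu)y+\mu(1-z)$, so $\mu=y/(y+z)$. Now $y/z=\Theta(\eta^{\Delta-2r+1})=\Theta(\eta^{m-1})$. If $m=1$, then $r=(\Delta+1)/2$ and $y/z\to2^{-r}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hubs}}

Let the deviators be the defectors, and call a player tempted if it has fewer than $r$ non-defector neighbors. This happens exactly when defection is a cheapest behavior. We have $2r\leq\Delta$, every player has margin $\Delta-2r+2$, and the model is an $(\eta/3,2\eta/3)$-process. The bound $2^{-(\Delta-2r+2)}$ is then Theorem~\ref{thm:general}(iii).

For the second bound, Lemma~\ref{lem:reduce} lets us consider the extremal process $(X_t)$. The difficulty is that $\pi_v$ is large for a player $v$ with many observers. Such a player, however, is often deterred by the mistakes of those same observers. We turn this effect into a large value of $q_v$.

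For each player $w$, choose a set $W(w)$ of $2r$ neighbors. Let $\ell_v$ be the number of players $w$ with $v\in W(w)$. Set
\[
p=\frac{\eta}{3-\eta}\leq\frac\eta2,\qquad \gamma=1-(1-\eta/3)^{1/(2r)}\geq\frac\eta{6r}.
\]
In every round $t\geq0$, each player $w$ sends a token to each $v\in W(w)$ with probability $\gamma$, independently of everything else. A player thus sends no token with probability $1-\eta/3$.

We realize $(X_t)$ as follows. A player who sends a token in round $t$ is not in $X_t$. For $t\geq1$, a player $v$ who sends none is in $X_t$ if and only if $\omega_{v,t}<p$, or $\omega_{v,t}<1-p$ and $v\in\Phi(X_{t-1})$. This is the correct law, because
\[
(1-\eta/3)\,p=\eta/3\qquad\mbox{and}\qquad(1-\eta/3)(1-p)=1-2\eta/3 .
\]

Call $v$ {\em shielded} in round $t$ if it received at least $r$ tokens in round $t-1$. The senders are neighbors of $v$ outside $X_{t-1}$, so a shielded player is not in $\Phi(X_{t-1})$. Define $Y_0=\emptyset$, and let $v\in Y_t$ if and only if either $\omega_{v,t}<p$, or all of the following hold:
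\[
\omega_{v,t}<1-p,\qquad v\mbox{ is not shielded in round }t,\qquad |Y_{t-1}\cap W(v)|\geq r+1 .
\]
A player $v\in\Phi(X_{t-1})$ satisfies $|X_{t-1}\cap W(v)|\geq r+1$. By induction, $X_t\subseteq Y_t$ for all $t$. It is therefore enough to bound $\Pr(|Y_t\cap W(u)|\geq r+1)$ for every $u$ and $t$.

The process $(Y_t)$ uses the tokens only through the shielding events. Different shielding events depend on disjoint sets of tokens, so they are independent. Hence $(Y_t)$ has the law of the process in Lemma~\ref{lem:martingale}, with observed sets $W(v)$, margin 2, and
\[
q_v=p+(1-2p)g_v,\qquad\mbox{where}\quad g_v=\Pr\bigl(\Bin(\ell_v,\gamma)\geq r\bigr).
\]
For this process, $\pi_v=\ell_v(2r-1)p\leq r\ell_v\eta$ and $q_v\geq\max\{p,g_v/2\}$.

\begin{claim}\label{claim:hub}
For every player $v$, we have $(p/q_v)\min\{1,\pi_v\}\leq24r^3\eta^{1/r}$.
\end{claim}
\begin{proof}
If $\ell_v<r$, the left side is at most $\pi_v\leq r^2\eta$. Otherwise, let $x=\min\{1,\ell_v\eta\}$, and divide the $\ell_v$ possible senders into $r$ groups, each of size at least $\ell_v/(2r)$. Each group sends $v$ a token with probability at least
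\[
1-e^{-x/(12r^2)}\geq\frac{x}{24r^2}.
\]
So $g_v^{1/r}\geq x/(24r^2)$, and
\[
\frac p{q_v}\min\{1,\pi_v\}\leq\min\left\{1,\frac\eta{g_v}\right\}rx\leq\left(\frac\eta{g_v}\right)^{1/r}rx\leq24r^3\eta^{1/r}.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:martingale} and Claim~\ref{claim:hub}, every player is tempted with probability at most $\mu_0=10r^{3/2}\eta^{1/(2r)}$.

Finally, assume that $E_h+\Delta\rho_h>1$, and fix $\Delta$ neighbors of a given player. In the steady state, each of them is a defector with probability at most $\eta/3+\mu_0$. If none of them is, then cooperation is the player's unique cheapest behavior. The player therefore fails to cooperate with probability at most $\eta+\Delta(\eta/3+\mu_0)$. Since $2r\leq\Delta$, this is at most $C\eta^{1/\Delta}$ for a constant $C$ depending only on $\Delta$. \qed

\section{Proofs of Corollaries~\ref{cor:kmr} and~\ref{cor:two}}

\begin{proof}[Proof of Corollary~\ref{cor:kmr}]
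Let the deviators be the users of the second action. Call a player $u$ of degree $d_u$ tempted if it has at least $(1+\delta)d_u/2$ deviating neighbors. It has margin $m_u=\ceil{\delta d_u}\geq2$, and the dynamics is a $(p,p)$-process. With $h=\floor{m_u/2}\geq m_u/3\geq\delta d_u/3$, we get
\[
\binom{d_u-1}{h}p^h\leq\left(\frac{e\,d_u\,p}{h}\right)^h\leq\left(\frac{9p}\delta\right)^{\delta d/3}.
\]
Hence $\pi_v\leq D(9p/\delta)^{\delta d/3}$ for every $v$. The probability that a player deviates is at most $p$ plus the probability that it was tempted at its latest revision. Theorem~\ref{thm:general}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The cost is a sum of two terms, one for each decision. With $k$ punishing neighbors, not punishing is optimal exactly when $k\leq\alpha_2/\beta_2$, and it is strictly better when the inequality is strict. We repeat the proof of Theorem~\ref{thm:phase} with punishers in the role of non-defectors, $\theta=\alpha_2/\beta_2$, and $p=q=\eta/2$.

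In the first case, all neighbors of a given player punish with probability $1-O(\eta)$. Since $\alpha_1<\Delta\beta_1$ and $\alpha_2<\Delta\beta_2$, its unique cheapest behavior is then to contribute and punish. In the second case, none of its neighbors punishes with probability $1-O(\eta)$, and its unique cheapest behavior is then to do neither.
\end{proof}

\end{document}
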